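# Markov Random Densities and the Rates of Their Posterior Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a density can be learned from a prior under which the distribution function is a strong Markov process with absolutely continuous paths. Up to factors $n^{o(1)}$, the best posterior rate is $n^{-1/3}$ when the prior may depend on the sample size. For a fixed prior, the best almost sure rate for the square root of the Kullback–Leibler divergence is $n^{-1/5}$. These rates are attained at every positive Lipschitz density, and the lower bounds already hold at almost every positive cubic polynomial density.

## 1 Introduction

A class of nonparametric priors is usually judged on two counts: the posterior should have a recognizable form, and it should concentrate quickly around the true distribution. On the first count, Ferguson (1973) and Doksum (1974) showed that Dirichlet priors and neutral to the right priors are closed under sampling. Balan (2004) proved the same for the much larger class of priors with the set-Markov property of Balan and Ivanoff (2002). On an interval, this property says that the random distribution function $F$ is a Markov process.

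All the examples in Balan (2004) are discrete. A neutral to the right prior cannot produce a genuinely random density either, since a continuous increasing process with independent increments is deterministic. The Markov class has no such obstruction. It is therefore natural to ask: *can a Markov prior learn a density, and how fast?*

Two lines of earlier work are relevant. The first is the theory of upper bounds of Ghosal, Ghosh and van der Vaart (2000), which rests on the prior mass of small balls. The second concerns the limitations of particular priors. Castillo (2008) proved lower bounds for Gaussian priors. The rates of Scricciolo (2007) for random histograms stop improving at Lipschitz smoothness, because step functions approximate poorly. The rates below concern an entire class, which is defined only by conditional independence and puts no restriction on the shape of an individual path. We know of no earlier rates for this class.

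We work with the strong Markov property, since the simple one can be satisfied by a coding device (Section 2). Our results are as follows.

* Some sequence of strong Markov priors attains the rate $n^{-1/3}$, up to logarithms, at every positive Lipschitz density. This is the minimax rate for Lipschitz densities. No sequence has a better exponent on a set of cubic polynomial densities of positive Lebesgue measure (Theorem 3.3).
* A strong Markov prior gives mass at most $\exp(-\varepsilon^{-3+o(1)})$ to the $L^1$ ball of radius $\varepsilon$ around almost every positive cubic density, and the exponent $3$ is sharp (Theorem 4.1).
* For a prior that does not depend on $n$, the best almost sure rate for the Kullback–Leibler divergence is $n^{-2/5+o(1)}$ (Theorem 4.2). Without the Markov constraint, the rate on cubic densities is $n^{-1+o(1)}$.

The lower bounds have two ingredients. One is the classical exchange of two paths at a meeting time, as in Karlin and McGregor (1959). The other is a maximal inequality for perturbed parabolas, which we derive from the cone decoupling theorem of Bourgain and Demeter (2015). The link between decoupling and tangencies is due to Wolff (2000). The single-scale step of our inequality is a close relative of the estimates of Maldague and Ortiz (2025) for well-spaced circles and of Guth, Solomon and Wang (2019) for well-spaced tubes. The additional difficulty here is that the perturbations are far larger than the resolution, which forces an iteration over scales. Our priors route paths through arrangements of lines, an idea used for another purpose by Aldous and Kendall (2008).

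In Section 2 we define the class, construct two priors, and derive the consequences of exchanging paths.

In Section 3 we find the best rate for sequences of priors.

In Section 4 we treat priors that do not depend on the sample size.

Appendix A collects standard estimates, and Appendix B proves the maximal inequality.

## 2 Markov random densities

The sample space is $[0,1]$. A *density prior* is a Borel probability measure $\Pi$ on $C[0,1]$ carried by the absolutely continuous distribution functions. We fix the version
$$f(t)=\limsup_{k\to\infty}k\,\big(F(t+1/k)-F(t)\big)$$
of the density, replacing infinite values by $0$. Thus $f(t)$ depends only on the path immediately to the right of $t$.

For a finite set $\omega\subset[0,1)$, let $\ell_\omega(F)=\prod_{x\in\omega}f(x)$. The posterior $\Pi^\omega$, also written $\Pi(\cdot\mid\omega)$, is the normalization of $\ell_\omega\,d\Pi$. By Fubini's theorem, the normalizing constant is finite for Lebesgue-almost every $\omega$ of a given size. When it is $0$ or $\infty$, we put $\Pi^\omega=0$.

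Write $h(f,g)=\|\sqrt f-\sqrt g\|_2$ and $K(g,f)=\int g\log(g/f)$, so that
$$\|f-g\|_1\le 2h(f,g)\le 2\sqrt{K(g,f)}.$$
A number is *dyadic* if it is an integer power of $2$. The constants $c,C$ may depend on the fixed densities, parameter sets and exponents, but not on the prior, on $n$, or on the scales.

**Definition 2.1.** A density prior $\Pi$ is **strong Markov** if there is a Borel kernel $(t,y)\mapsto\Pi_{t,y}$ with the following property. For every stopping time $\tau\le1$ of the natural filtration, the conditional law of $F(\cdot\vee\tau)$ given $(\tau,F(\cdot\wedge\tau))$ is $\Pi_{\tau,F(\tau)}$.

We assume neither time homogeneity nor continuity of the kernel, and the filtration is not made right-continuous. A Markov prior carried by countably many paths is strong Markov, because every stopping time then takes countably many values almost surely.

For $p\ge1$, let $\mathcal L_p$ be the set of lines $y=b+st$ with
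$$s\in 2^{-p}\mathbf Z\cap(0,p],\qquad b\in4^{-p}\mathbf Z\cap[-p,1].$$
These sets increase with $p$, and $|\mathcal L_p|\le3p^28^p$. Let $\mathcal G_p$ be the finite set of continuous functions from $(0,0)$ to $(1,1)$ whose graphs consist of finitely many segments of lines in $\mathcal L_p$. Put $\mathcal G=\bigcup_p\mathcal G_p$.

Each of these sets is closed under joining the past of one path to the future of another at a common point. Consequently, a prior on one of them is strong Markov whenever its weights factor, for every $t$, into a function of $F|_{[0,t]}$ and a function of $F|_{[t,1]}$.

**Examples:**

1. The uniform distribution on $\mathcal G_p$ is strong Markov.

2. Give a line the weight $16^{-q}$, where $q$ is the least index such that the line belongs to $\mathcal L_q$. The total weight is finite. A *vertex* is a point with abscissa in $[0,1)$ that lies on at least two of the lines. Independently at each vertex, choose a line through it with probability proportional to its weight. For $F\in\mathcal G$, let $W(F)$ be the probability that $F$ leaves every vertex of its graph along the chosen line. Two distinct paths separate at a vertex, so these events are disjoint and $\sum_FW(F)\le1$. Let $\Pi^*$ be the normalization of
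$$\pi(F)=W(F)^2\exp\Big(-\int_0^1\frac{dt}{f(t)}\Big).$$
The proof of Theorem 4.1 shows that $\pi\ne0$. Since $W$ is a product over vertices, $\Pi^*$ is strong Markov.

Let $f_*$ be a positive Lipschitz density with distribution function $F_*$, and let $\varepsilon=2^{-p}$. Denote by $F^{(p)}$ the linear interpolation of the values $\varepsilon^2\lfloor F_*(j\varepsilon)/\varepsilon^2\rfloor$ at the points $j\varepsilon$. Its slopes lie in $\varepsilon\mathbf Z$ and its intercepts in $\varepsilon^2\mathbf Z$. Hence, for large $p$,
$$F^{(p)}\in\mathcal G_p,\qquad\|f^{(p)}-f_*\|_\infty\le C\varepsilon.\tag{1}$$

The lower bounds use the following family. Let $\mathcal P\cong\mathbf R^3$ be the space of polynomials of degree at most two, with Lebesgue measure $|\cdot|$ in the coordinates $(\theta(0),\theta'(0),\theta'')$. Fix any density $f_0$, put $w(t)=t(1-t)$, and define
$$F_\theta=F_0+w\theta,\qquad f_\theta=f_0+(w\theta)'.$$
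Throughout, $\Theta\subset\mathcal P$ is a bounded open set such that $\inf_{\theta\in\Theta}\inf_tf_\theta(t)>0$. When $f_0=1$, every positive polynomial density of degree at most three lies in such a family.

*Comment.* The word "strong" cannot be omitted from our results. Enumerate the points $\theta_j$ of $\Theta$ with dyadic rational coordinates by increasing denominator. Take a Cantor set which is linearly independent over $\mathbf Q$ (von Neumann, 1928). Multiplying disjoint pieces of it by small rationals gives disjoint Cantor sets $C_j\subset[-1/j,1/j]$, with linearly independent union, such that $\theta_j+C_j\subset\Theta$. Choose $j$ with probability proportional to $j^{-2}$, choose $u$ from a diffuse law on $C_j$, and put $F=F_{\theta_j+u}$.

A nonzero number is a difference of two elements of $\bigcup_jC_j$ in at most one way. So, for each $t\in(0,1)$, the value $F(t)$ determines $(j,u)$ with only countably many exceptions, and the prior is Markov. Yet it gives mass at least $c\varepsilon^6$ to the ball of small radius $\varepsilon$ around each $f_\theta$.

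The strong Markov property rules out this kind of coding, as follows.

**Lemma 2.2.** *Let $F,\tilde F$ be independent with the same strong Markov law, and let $\tau_s=\min\{t\ge s:F(t)=\tilde F(t)\}$. Exchanging the paths after $\tau_s$ preserves their joint law and leaves $\ell_\omega(F)\ell_\omega(\tilde F)$ unchanged.*

**Proof:** For fixed $\tilde F$, the time $\tau=\tau_s$ is a stopping time of $F$, because the paths are continuous. Hence the law of $F(\cdot\vee\tau)$ given $(\tau,F(\cdot\wedge\tau),\tilde F)$ is $\Pi_{\tau,F(\tau)}$. The symmetric statement also holds. Given $\tau$ and the two stopped paths, the two futures are therefore independent with the same law. Finally, at each $x$ the values $f(x)$ and $\tilde f(x)$ are either retained or exchanged. $\Box$

Let $J=[1/4,3/4]$, and fix $a>0$ and $\delta\in(0,1)$. For $t\in J$ put
$$Y_t=\Big\lfloor\frac{F(t)-F_0(t)}{a\,w(t)}\Big\rfloor.$$
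This is a nondecreasing function of $F(t)$ with finitely many possible values.

**Definition 2.3.** Let $s<t<u$ belong to $J$.

**(a)** A pair $(i,j)$ is **heavy** if, with positive $\Pi$-probability,
$$Y_s=i\quad\text{and}\quad\Pi(Y_t=j\mid F(s))\ge\delta.$$

**(b)** Given a finite set $\omega\subset[s,u)$, a triple $(i,j,k)$ is **heavy for $\omega$** if, with positive $\Pi^\omega$-probability,
$$Y_s=i,\quad Y_u=k\quad\text{and}\quad\Pi^\omega(Y_t=j\mid F(s),F(u))\ge\delta.$$

All other pairs and triples are **light**.

We compute the conditional probabilities in (b) from one fixed regular conditional law of $\Pi$ given $(F(s),F(u))$. The set of heavy triples is then a measurable function of $\omega$.

**Lemma 2.4.** *Let $\Pi$ be strong Markov.*

*(a) A line parallel to $(1,-1)$ contains at most $1/\delta$ heavy pairs.*

*(b) A line parallel to $(1,-1,1)$ contains at most $1/\delta$ triples that are heavy for $\omega$.*

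*(c) Suppose that $\omega'\cap[s,u)=\omega$ and that $\Pi^\omega,\Pi^{\omega'}$ are nonzero. Then, $\Pi^{\omega'}$-almost surely,
$$\Pi^{\omega'}(Y_t=j\mid F(s),F(u))<\delta$$
for every $j$ such that $(Y_s,j,Y_u)$ is light for $\omega$.*

**Proof:** We start with (b). Consider heavy triples $(i,j,k)$ and $(i',j',k')$ with $i<i'$, $j>j'$ and $k<k'$. Let $A,A'\in\sigma(F(s),F(u))$ be the corresponding events in the definition. Let $\nu,\nu'$ be the laws of $Y_t$ under $\Pi^\omega$ conditioned on these events. On the event
$$\{F\in A,\ \tilde F\in A',\ Y_t\ge j>\tilde Y_t\}$$
the path $F$ is below $\tilde F$ at $s$ and $u$, and above it at $t$. Thus $s<\tau_s<t<\tau_t<u$. Exchanging the paths between $\tau_s$ and $\tau_t$ maps this event into
$$\{F\in A,\ \tilde F\in A',\ \tilde Y_t\ge j>Y_t\}.$$
By two applications of Lemma 2.2, this exchange preserves $\Pi^\omega\otimes\Pi^\omega$. It follows that $\nu[j,\infty)\le\nu'[j,\infty)$, and hence
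$$\nu'[j',\infty)\ge\nu[j,\infty)+\delta.$$
Along the line, these tail probabilities start at $\delta$ or more and increase by at least $\delta$ at each heavy triple. This proves (b). The same argument, with $\omega=\emptyset$ and a single exchange, proves (a).

For (c), the path on $[s,u]$ and the path outside $(s,u)$ are conditionally independent under $\Pi$ given $(F(s),F(u))$; see Lemma A.1 of Balan (2004). The factor $\ell_\omega$ depends on the first, and $\ell_{\omega'\setminus\omega}$ on the second. So the conditional law of $Y_t$ is the same under $\Pi^{\omega'}$ and $\Pi^\omega$. The claim follows since $\Pi^{\omega'}\ll\Pi^\omega$. $\Box$

## 3 The posterior distribution of a Markov random density

We first introduce notation for both lower bounds. Given $F$ and $\theta$, put $e=(F-F_\theta)/w$ on $J$, and extend $e$ continuously by constants to $[0,1]$. Then
$$0\le\theta(t)+e(t)-aY_t<a\qquad(t\in J).\tag{2}$$
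Writing $\operatorname{Var}$ for total variation, we also have an absolute constant $C_0$ such that
$$\|f-f_\theta\|_1\le\varepsilon\quad\Longrightarrow\quad\sup|e|+\operatorname{Var}(e)\le C_0\varepsilon.\tag{3}$$
We will divide $J$ into half-open windows of equal length. A window is *calm* if the oscillation of $e$ on its closure is at most $a$. Under (3), at most $C_0\varepsilon/a$ windows are not calm.

For fixed $t$, the expression $\theta+e(t)$ denotes the polynomial obtained by adding the constant $e(t)$ to $\theta$. Let $U\subset\mathcal P$ be a bounded open set containing $\theta+b$ for all $\theta\in\Theta$ and all constants $|b|\le1$. For $r=(a,\sigma,\kappa)$, put
$$B_r(t)=\{\zeta\in\mathcal P:\ |\zeta(t)|<a,\ |\zeta'(t)|<\sigma,\ |\zeta''|<\kappa\}.$$

By Lemma 2.4, the local shapes that a Markov prior can favour form a sparse set. The next lemma says that a small perturbation cannot steer a typical parabola into a sparse set for long. It is proved in Appendix B.

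**Lemma 3.1.** *Fix $\gamma,\eta\in(0,1)$, and let $\varepsilon$ be sufficiently small. Let $\lambda\in[\varepsilon^{1-\gamma},1]$ be dyadic, and let
$$r=(\lambda L,\lambda,\lambda/L)\qquad\text{or}\qquad r=(\lambda^3/\sigma,\sigma,1),$$
where $L$ or $\sigma$ is a dyadic number in $[\lambda,1]$. Let $\Omega\subset[0,1)\times\mathcal P$ be a Borel set with open sections $\Omega_t$. Then there is a Borel set $E\subset\mathcal P$ with
$$|E|\le C\varepsilon^{-\eta}\int_0^1|\Omega_t+B_r(t)|\,dt$$
such that, for every $\theta\notin E$ and every function $e$ with $\sup|e|+\operatorname{Var}(e)\le C_0\varepsilon$,
$$|\{t:\theta+e(t)\in\Omega_t\}|<1/8.$$*

For the upper bound we need to count paths near the true density.

**Lemma 3.2.** *Let $f_*$ be a positive Lipschitz density. For large $p$ and all $x\ge2^{-p}$,
$$\#\{F\in\mathcal G_p:h(f,f_*)\le x\}\le\exp(Cp^38^px^2).$$*

**Proof:** Put $\varepsilon=2^{-p}$. Two lines of $\mathcal L_p$ whose slopes differ by $d\varepsilon$ meet at a time in $(\varepsilon/d)\mathbf Z$. Hence a maximal segment of $F$, with slope changes of sizes $d\varepsilon$ and $d'\varepsilon$ at its two ends, lasts at least $\varepsilon/(dd')$.

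Fix $I=(j\varepsilon,(j+1)\varepsilon)$, on which $f^{(p)}$ is constant. List the maximal segments of $F$ that meet $I$. Let $u_i$ be the value of $u=1+|f-f^{(p)}|/\varepsilon$ on the part of the $i$th segment over $I$. Call a segment, other than the first and the last, a *peak* if $u_{i-1},u_{i+1}\le2u_i$. For a peak we have $d,d'\le3u_i$, so it lasts at least $\varepsilon/(9u_i^2)$. The number of peaks is therefore at most $9\varepsilon^{-1}\int_Iu^2$.

Starting from any segment in the list, move repeatedly to a neighbour on which $u$ is more than twice as large. Since $1\le u\le4^p$, we reach a peak or an end of the list within $2p$ moves. Summing over $I$, the number of segments of $F$ is at most
$$Cp\big(\varepsilon^{-1}+\varepsilon^{-3}\|f-f^{(p)}\|_2^2\big)\le Cp^2\varepsilon^{-3}x^2.$$
Here we used (1) and $\|f-f_*\|_2\le2\sqrt p\,h(f,f_*)$. A path is determined by its sequence of lines, and $\log|\mathcal L_p|\le Cp$, which gives the result. $\Box$

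We can now prove the main theorem. Write $\underline X_n=(X_1,\dots,X_n)$ for a sample, and $\mathbf E_\theta$ for expectation when the true density is $f_\theta$.

**Theorem 3.3.** *(a) For every sequence $(\Pi_n)$ of strong Markov density priors and every $\gamma>0$,
$$\int_\Theta\mathbf E_\theta\,\Pi_n\big(\|f-f_\theta\|_1\le n^{-1/3-\gamma}\mid\underline X_n\big)\,d\theta\longrightarrow0.$$*

*(b) There is a sequence $(\Pi_n)$ of strong Markov density priors such that, under sampling from any positive Lipschitz density $f_*$,
$$\Pi_n\big(K(f_*,f)\le n^{-2/3}\log^6n\mid\underline X_n\big)\longrightarrow1\quad\text{a.s.}$$*

**Proof:** (a) We may assume $\gamma<1/10$. Put $\varepsilon=n^{-1/3-\gamma}$, and choose dyadic numbers
$$L\asymp n^{-1/3-\gamma/4},\qquad\lambda\asymp n^{-1/3-\gamma/2}.$$
Set $a=\lambda L$, $\kappa=\lambda/L$, $\delta=\sqrt\kappa$ and $r=(a,\lambda,\kappa)$. For large $n$ we have $\varepsilon^{1-\gamma}\le\lambda\le L$, and $nL^3\to0$. Divide $J$ into windows $I=[t_0,t_2)$ of length $L$, with midpoints $t_1$. In each window, heavy triples refer to the prior $\Pi_n$ and the times $t_0,t_1,t_2$.

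*Step 1: Poisson data.* Replace the observations in $J$ by a Poisson process of intensity $nf_\theta$ on $J$. If it has $N$ points, add $(n-N)^+$ independent points from $f_\theta$ conditioned on $J^c$. Given $N\le n$, this sample has the same law as the original sample conditioned to have $N$ points in $J$. By Lemma A.1(a), the law of the original sample is at most $C$ times the law of the modified one, uniformly in $\theta$. It is enough to treat the modified sample.

*Step 2: reference data.* Let $v(\theta,I)=L\lfloor(w\theta)'(t_0)/L\rfloor$. As $\theta$ and $I$ vary, this takes values in a finite set $V\subset L\mathbf Z$. For every window $I$ and every $v\in V$, take an independent Poisson process $\omega_{I,v}$ on $I$ with intensity $n(f_0+v)^+$. The law of this array does not depend on $\theta$.

On $I$ we have $|f_\theta-f_0-v(\theta,I)|\le CL$ and $f_\theta\ge c$. By Lemma A.1(b), the laws of $\omega_{I,v(\theta,I)}$ and of the data in $I$ are within $C(nL^3)^{1/2}$ in total variation. For each fixed $\theta$, couple them maximally, independently over the windows. Call $I$ *matched* if the two configurations agree. By Markov's inequality, the unmatched windows have total length at most $1/8$ with probability $1-o(1)$, uniformly in $\theta$.

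*Step 3: a sparse set of shapes.* For $t$ in a window $I$, let $\Omega_t$ consist of those $\zeta\in U$ for which there are $v\in V$ and a triple $(j_0,j_1,j_2)$, heavy for $\omega_{I,v}$, with
$$|(w\zeta)'(t_0)-v|<2L,\qquad|\zeta(t_i)-aj_i|<2a\quad(i=0,1,2).\tag{4}$$
For all other $t$, put $\Omega_t=\emptyset$. We claim that
$$|\Omega_t+B_r(t)|\le C\kappa/\delta.\tag{5}$$

The elements of $\Omega_t+B_r(t)$ lie in a fixed bounded set and satisfy (4) with $CL$ and $5a$ on the right. Write them as
$$\zeta(x)=\zeta_0(x)+z\big((x-t_1)^2-L^2/8\big),$$
where $\zeta_0$ is affine. Both $\zeta_0$ and $z$ are bounded. Fix $\zeta_0$. Since $(w\zeta)'(t_0)=(w\zeta_0)'(t_0)+O(L)$, only $O(1)$ values of $v$ can occur.

As $z$ varies, the vector $(\zeta(t_0),\zeta(t_1),\zeta(t_2))$ moves with velocity $(L^2/8)(1,-1,1)$. The points of $a\mathbf Z^3$ within $5a$ of its trajectory, coordinatewise, lie on $O(1)$ lines with this direction. By Lemma 2.4(b), at most $C/\delta$ heavy triples are relevant. Each confines $z$ to an interval of length at most $80a/L^2=80\kappa$. Integrating over $\zeta_0$ proves (5).

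Lemma 3.1, with $\eta=\gamma/8$, now gives a set $E$ such that
$$|E|\le C\varepsilon^{-\gamma/8}n^{-\gamma/8}=o(1).$$
This set depends only on the finite lists of heavy triples. It is thus a measurable function of the reference array, with finitely many possible values.

*Step 4: the posterior.* Suppose that $\theta\notin E$, that the unmatched windows have total length at most $1/8$, and that the posterior is nonzero. Call a matched window heavy or light according to the triple $(Y_{t_0},Y_{t_1},Y_{t_2})$ and the data in that window.

Let $\|f-f_\theta\|_1\le\varepsilon$. If $t$ lies in a matched, calm, heavy window, then $\theta+e(t)\in\Omega_t$, by (2) and because $C_0\varepsilon<L$. These windows therefore have total length less than $1/8$. The windows that are not calm have total length at most $C_0\varepsilon/\lambda\le1/8$. Hence the matched, calm, light windows have total length at least $1/8$.

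On the other hand, given $F(t_0)$ and $F(t_2)$, calmness leaves at most three possible values for $Y_{t_1}$. By Lemma 2.4(c), a matched window is calm and light with posterior probability at most $3\delta$. Since $|J|=1/2$, Markov's inequality bounds the posterior probability of $\{\|f-f_\theta\|_1\le\varepsilon\}$ by $12\delta$.

The expected posterior probability is therefore at most
$$12\delta+\mathbf P(\theta\in E)+o(1),$$
uniformly in $\theta$. Integrating over $\Theta$ and using Fubini's theorem proves (a).

(b) Choose $\varepsilon=2^{-p}\asymp n^{-1/3}\log^2n$, and let $\Pi_n$ be uniform on $\mathcal G_p$. We apply Lemma A.2 with weight $1$ on each path of $\mathcal G_p$. Condition (i) follows from (1). Condition (ii) follows from Lemma 3.2, because $p^38^p=o(n)$. Condition (iii) holds because $f\ge\varepsilon\ge1/n$ on $\mathcal G_p$. The posterior therefore concentrates on $\{K(f_*,f)\le Cn^{-2/3}\log^5n\}$. $\Box$

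By Fatou's lemma, the parameters $\theta$ at which the posterior contracts at the rate $n^{-1/3-\gamma}$ form a null set. This holds for $L^1$, for $h$ and for $\sqrt K$, and for every choice of the base density $f_0$.

## 4 Priors that do not depend on the sample size

We begin with the mass of small balls.

**Theorem 4.1.** *(a) Let $\Pi$ be a strong Markov density prior. For almost every $\theta\in\Theta$, every $\gamma>0$ and all sufficiently small $\varepsilon$,
$$\Pi(\|f-f_\theta\|_1\le\varepsilon)\le\exp(-\varepsilon^{-3+\gamma}).$$*

*(b) For every positive Lipschitz density $f_*$ and all sufficiently small $\varepsilon$,
$$\Pi^*(\|f-f_*\|_\infty\le\varepsilon)\ge\exp\big(-C\varepsilon^{-3}\log^3(1/\varepsilon)\big).$$*

**Proof:** (a) Fix $\gamma\in(0,1/10)$. Choose dyadic $\lambda\in[\varepsilon^{1-\gamma},2\varepsilon^{1-\gamma})$ and $\sigma\asymp\varepsilon^\gamma$, and put
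$$a=\lambda^3/\sigma,\qquad T=a/\sigma\asymp\varepsilon^{3-5\gamma},\qquad r=(a,\sigma,1),\qquad\delta=1/48.$$
Divide $J$ into $m=1/(2T)$ windows $[t_i,t_{i+1})$. For $t$ in the $i$th window, let $\Omega_t$ consist of those $\zeta\in U$ such that
$$|\zeta(t_i)-aj|<2a,\qquad|\zeta(t_{i+1})-aj'|<2a$$
for some pair $(j,j')$ that is heavy at the times $t_i,t_{i+1}$. Elsewhere put $\Omega_t=\emptyset$.

Since $T^2\le a$, the elements of $\Omega_t+B_r(t)$ satisfy the same inequalities with $5a$, and their second derivatives are bounded. Each heavy pair thus contributes volume at most $Ca^2/T=Ca\sigma$. By Lemma 2.4(a), there are at most $C/a$ heavy pairs. Hence $|\Omega_t+B_r(t)|\le C\sigma$, and Lemma 3.1 gives a set $E_\varepsilon$ of measure at most $C\varepsilon^{\gamma/2}$.

Let $\theta\in\Theta\setminus E_\varepsilon$ and $\|f-f_\theta\|_1\le\varepsilon$. By (2), the calm windows with a heavy pair $(Y_{t_i},Y_{t_{i+1}})$ have total length less than $1/8$. The windows that are not calm have total length at most $C_0\varepsilon/\sigma\le1/8$. Therefore at least $m/2$ of the events
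$$D_i=\{(Y_{t_i},Y_{t_{i+1}})\text{ is light and }|e(t_{i+1})-e(t_i)|\le a\}$$
occur. Given the path up to $t_i$, the second condition leaves at most three values for $Y_{t_{i+1}}$. By the Markov property, $D_i$ has conditional probability at most $3\delta$. A union bound gives
$$\Pi(\|f-f_\theta\|_1\le\varepsilon)\le2^m(3\delta)^{m/2}=2^{-m}\le\exp(-c\varepsilon^{-3+5\gamma}).$$
To conclude, apply the Borel–Cantelli lemma to the sets $E_\varepsilon$ along dyadic $\varepsilon$, use monotonicity in $\varepsilon$, and let $\gamma$ decrease to $0$ along a sequence.

(b) On each interval $[j2^{-p},(j+1)2^{-p})$, the path $F^{(p)}$ follows a single line, whose weight is at least $16^{-p}$. For $q\ge p$, counting the possible intercepts for each slope shows that at most
$$q2^q\,(q2^{-p}4^q+1)\le2q^28^q2^{-p}$$
other lines of $\mathcal L_q$ meet this segment. Each meets it once. Using $\log(1+\sum x_i)\le\sum\log(1+x_i)$ at every vertex, we obtain
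$$-\log W(F^{(p)})\le2p^28^p\log(1+16^p)+\sum_{q>p}2q^28^q16^{p-q}\le Cp^38^p.$$
Also $\int1/f^{(p)}\le C$ and $\sum_F\pi(F)\le1$. Therefore
$$\Pi^*(\{F^{(p)}\})\ge\pi(F^{(p)})\ge\exp(-Cp^38^p),\tag{6}$$
and the result follows from (1). $\Box$

Balancing $\varepsilon^{-3}$ against $n\varepsilon^2$ gives the second rate.

**Theorem 4.2.** *(a) Let $\Pi$ be a strong Markov density prior. For almost every $\theta\in\Theta$ and every $\gamma>0$, under sampling from $f_\theta$,
$$\liminf_{n\to\infty}\Pi\big(K(f_\theta,f)\le n^{-2/5-\gamma}\mid\underline X_n\big)=0\quad\text{a.s.}$$*

*(b) Under sampling from any positive Lipschitz density $f_*$,
$$\Pi^*\big(K(f_*,f)\le n^{-2/5}\log^4n\mid\underline X_n\big)\longrightarrow1\quad\text{a.s.}$$*

**Proof:** (a) Let $\theta$ satisfy Theorem 4.1(a), and let $1/5<\rho<1/2$. Put
$$B_n=\{K(f_\theta,f)\le n^{-2\rho}\},\qquad b_n=\Pi(B_n\mid\underline X_n),\qquad Z_n=\int\prod_{i\le n}\frac f{f_\theta}(X_i)\,d\Pi.$$
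Since $\mathbf E_\theta[Z_nb_n]=\Pi(B_n)$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely, for all large dyadic $n$,
$$Z_nb_n\le n\Pi(B_n)\le\exp(-n^{3\rho-o(1)}).\tag{7}$$

On $\{b_n>0\}$, let $S_n$ be the mean of $\prod_{n<i\le2n}(f/f_\theta)(X_i)$ under the $n$th posterior conditioned on $B_n$. Then $Z_{2n}\ge Z_nb_nS_n$. Given $\underline X_n$, the variable $S_n$ has mean $1$, and $\log S_n$ has mean at least $-n^{1-2\rho}$ by Jensen's inequality. The negative part of $\log S_n$ therefore has mean at most $n^{1-2\rho}+1$. Hence
$$\mathbf P_\theta\big(b_n>0,\ \log S_n<-n^{1-2\rho}\log^2n\big)\le\frac2{\log^2n},$$
which is summable along dyadic $n$.

Almost surely on $\{\liminf b_n>0\}$, it follows that for all large dyadic $n$ we have $Z_n>0$ and
$$\log Z_{2n}\ge\log Z_n-2n^{1-2\rho}\log^2n.$$
Summing gives $\log Z_n\ge-O(n^{1-2\rho}\log^2n)$ along dyadic $n$. This contradicts (7), because $3\rho>1-2\rho$.

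(b) Apply Lemma A.2 with the weights $\pi$ and with $\varepsilon=2^{-p}\asymp n^{-1/5}\log n$. Condition (i) follows from (6). Conditions (ii) and (iii) follow from the definition of $\pi$ and from $\sum_FW(F)\le1$. $\Box$

*Comment.* Part (a) uses both the Kullback–Leibler divergence and almost sure convergence. For contraction of a fixed prior in $L^1$ or Hellinger distance, our results place the best exponent in $[1/5,1/3]$ but do not determine it.

## Appendix A. Some standard estimates

**Lemma A.1.** *(a) If $q\le1-c$, then the binomial law with parameters $(n,q)$ is at most $C$ times the Poisson law with mean $nq$.*

*(b) The total variation distance between the laws of Poisson processes with integrable intensities $g_1,g_2$ is at most $\|\sqrt{g_1}-\sqrt{g_2}\|_2$.*

**Proof:** (a) Write $P_\mu$ for the Poisson mass function with mean $\mu$. The ratio of the two laws at $k$ is $P_{n(1-q)}(n-k)/P_n(n)$, which is bounded by Stirling's formula.

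(b) If $d=\|\sqrt{g_1}-\sqrt{g_2}\|_2$, the Hellinger affinity of the two laws is $e^{-d^2/2}$. Their distance is therefore at most $(1-e^{-d^2})^{1/2}\le d$. $\Box$

The next lemma uses the method of summing square roots of prior weights, as in Walker, Lijoi and Prünster (2007).

**Lemma A.2.** *Let the true density $f_*$ be positive and Lipschitz. Let $\varepsilon=2^{-p(n)}\to0$ with $n\varepsilon^2\ge n^{1/4}$, and let $\Pi_n$ be proportional to weights $\pi_n$ on $\mathcal G$. Suppose that, for large $n$:*

*(i) $\pi_n(F^{(p)})\ge e^{-Cn\varepsilon^2}$;*

*(ii) $\sum_{h(f,f_*)\le x}\sqrt{\pi_n(F)}\le e^{nx^2/16}$ for all $x\ge\varepsilon$;*

*(iii) $\sum_{\int1/f>n}\pi_n(F)\le e^{-n}$.*

*Then, for some constant $C'$, we have $\Pi_n(K(f_*,f)\le C'\varepsilon^2\log n\mid\underline X_n)\to1$ a.s.*

**Proof:** Put $V_n(F)=\pi_n(F)\prod_{i\le n}(f/f_*)(X_i)$. By (1), the function $\log(f^{(p)}/f_*)$ is bounded by $C\varepsilon$ and has mean at least $-C\varepsilon^2$. Hoeffding's inequality and (i) give, almost surely for large $n$,
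$$\sum_FV_n(F)\ge e^{-Cn\varepsilon^2}.$$

We have $\mathbf E\sqrt{V_n(F)}\le\sqrt{\pi_n(F)}\,e^{-nh(f,f_*)^2/2}$. Summing over the shells $2^jM\varepsilon<h\le2^{j+1}M\varepsilon$, with $M\ge1$, and using (ii), we get
$$\mathbf E\sum_{h>M\varepsilon}\sqrt{V_n(F)}\le2e^{-M^2n\varepsilon^2/4}.$$
Since $\sum V_n\le(\sum\sqrt{V_n})^2$, almost surely $\sum_{h>M\varepsilon}V_n(F)\le e^{-M^2n\varepsilon^2/4}$ for large $n$. Similarly, (iii) gives $\sum_{\int1/f>n}V_n(F)\le e^{-n/2}$ for large $n$. If $M$ is large enough, the posterior thus concentrates on $\{h\le M\varepsilon,\ \int1/f\le n\}$.

Finally, write $K(f_*,f)=\int f\,(y\log y-y+1)$ with $y=f_*/f$. Where $y\le n^4$, the integrand is at most $C(\log n)(\sqrt{f_*}-\sqrt f)^2$. Elsewhere it is at most $f_*\sqrt y\le n^{-2}f_*^2/f$. On the set above, $K(f_*,f)\le CM^2\varepsilon^2\log n+C/n$. $\Box$

## Appendix B. A maximal inequality for perturbed parabolas

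By the *spectrum* of a function we mean the support of its Fourier transform. We use two facts.

*Decoupling* (Bourgain and Demeter, 2015, Theorem 1.2, in dimension $3$ with exponent $6$). Fix $C_1,\eta>0$. Let $\Lambda>0$, and suppose that $\psi_j\in L^6(\mathbf R^3)$, for $1\le j\le N$, has spectrum in the set
$$\frac\Lambda2\le|\xi_0|\le2\Lambda,\qquad\Big|\frac{\xi_1}{\xi_0}-\frac jN\Big|\le\frac{C_1}N,\qquad\Big|\frac{\xi_2}{\xi_0}-\frac{\xi_1^2}{2\xi_0^2}\Big|\le\frac{C_1}{N^2}.$$
Then
$$\Big\|\sum_j\psi_j\Big\|_6\le CN^\eta\Big(\sum_j\|\psi_j\|_6^2\Big)^{1/2}.\tag{8}$$
This is the usual statement after a dilation and a linear map that takes $\{\xi_1^2=2\xi_0\xi_2\}$ to the light cone.

*Local constancy.* If $\psi\in L^6(\mathbf R^3)$ has spectrum in $\prod_i[-\Lambda_i,\Lambda_i]$, then
$$\Big\|\sup_{|q_i|\le b_i}|\psi(\cdot+q)|\Big\|_6^6\le C\prod_i(1+\Lambda_ib_i)\,\|\psi\|_6^6.\tag{9}$$
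Indeed, $\psi=\psi*k$ for a rescaled Schwartz kernel $k$, so $|\psi|^6\le C|\psi|^6*|k|$. The function $\sup_{|q_i|\le b_i}|k(\cdot+q)|$ has integral at most $C\prod_i(1+\Lambda_ib_i)$.

Consider Borel functions $g:[0,1)\times\mathcal P\to[0,1]$ that are lower semicontinuous in $\theta$, and write $\|g\|$ for the norm in $L^6(dt\,d\theta)$. Define
$$M_rg(t,\theta)=\sup_{\zeta\in B_r(t)}g(t,\theta+\zeta).$$
For dyadic $T\le1$, let $A_T$ average in $t$ over the intervals $[jT,(j+1)T)$. Both operations preserve this class of functions, since the supremum may be restricted to $\zeta$ with rational coordinates. If the components of $r'$ are at most $m_1,m_2,m_3\ge1$ times those of $r$, then covering $B_{r'}(t)$ by translates of $B_r(t)$ gives
$$\|M_{r'}g\|^6\le Cm_1m_2m_3\|M_rg\|^6.\tag{10}$$

**Lemma B.1.** *Let $R\ge2$ and $T\le1$ be dyadic. Suppose that one of the following holds:*

*(I) $r=(\lambda L,\lambda,\lambda/L)$, $\ r'=(\lambda RL,\lambda,\lambda/(RL))$ and $T=RL$;*

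*(II) $r=(a,\sigma,1)$, $\ r'=(Ra,\sigma/R,1)$ and $T=R^2a/\sigma$, with $R^4a\le\sigma^2$.*

*Then, for every $\eta>0$,
$$\|M_{r'}A_TM_rg\|\le C_\eta R^\eta\|M_rg\|.$$*

**Proof:** It suffices to work on one averaging interval. Rescale it to $[0,1)$, and divide the values of the polynomials by $R^2$ times the first component of $r$. The two cases become
$$\text{(I)}\quad r=(R^{-2},R^{-1},1),\qquad r'=(R^{-1},R^{-1},R^{-1}),$$
$$\text{(II)}\quad r=(R^{-2},1,\kappa),\qquad r'=(R^{-1},R^{-1},\kappa),\qquad\kappa\le R^{-2}.$$
In both cases we now write $r=(a,\sigma,\kappa)$, and we use the coordinates $\theta(x)=q_0+q_1x+q_2x^2/2$.

Choose a Schwartz function $\varphi\ge0$ on $\mathbf R$, with spectrum in $[-1,1]$, such that $\varphi\ge1$ on $[-1,1]$. Put
$$\varphi_t(\theta)=\frac1{a\sigma\kappa}\,\varphi\Big(\frac{\theta(t)}a\Big)\varphi\Big(\frac{\theta'(t)}\sigma\Big)\varphi\Big(\frac{\theta''}\kappa\Big).$$
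Then $\|\varphi_t\|_1\le C$, and the spectrum of $\varphi_t$ consists of points of the form
$$\xi=(u,\ ut+v,\ ut^2/2+vt+z),\qquad|u|\le R^2,\quad|v|\le1/\sigma,\quad|z|\le1/\kappa.\tag{11}$$

Let $H=M_{2r}g$. By (10), $\|H\|\le C\|M_rg\|$. Moreover, $M_rg(t,\theta)\le H(t,\theta-\zeta)$ for $\zeta\in B_r(t)$, so
$$M_rg(t,\cdot)\le H(t,\cdot)*\varphi_t.$$

Use a smooth dyadic partition of unity in $\xi_0$ to write $\varphi_t=\sum_\Lambda\varphi_{t,\Lambda}$, where $\Lambda=R,2R,\dots,R^2$ and $\|\varphi_{t,\Lambda}\|_1\le C$. The first piece has $|\xi_0|\le2R$, and the others have $\Lambda/2\le|\xi_0|\le2\Lambda$. Set
$$S_\Lambda H=\int_0^1H(t,\cdot)*\varphi_{t,\Lambda}\,dt,\qquad N=\Lambda/R.$$
Then $A_1M_rg\le\sum_\Lambda|S_\Lambda H|$ and $N^2\le\Lambda$. There are $O(\log R)$ pieces, and $\eta$ is arbitrary, so it is enough to prove
$$\big\|M_{r'}|S_\Lambda H|\big\|\le CR^\eta\|H\|.\tag{12}$$

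*Case (I).* The spectrum of $S_\Lambda H$ lies in $\{|\xi_i|\le C\Lambda\}$, and $B_{r'}(t)\subset\{|q_i|\le3/R\}$. By (9), the left side of (12) is at most $CN^{1/2}\|S_\Lambda H\|_6$. This settles $N=1$.

For $N>1$, let $\psi_j$ be the part of the integral defining $S_\Lambda H$ over $[(j-1)/N,j/N)$. By (11), the frequencies contributed by a time $t$ satisfy
$$\frac{\xi_1}{\xi_0}=t+\frac vu=t+O(N^{-1}),\qquad\frac{\xi_2}{\xi_0}-\frac{\xi_1^2}{2\xi_0^2}=\frac zu-\frac{v^2}{2u^2}=O(N^{-2}).$$
The Minkowski and Cauchy–Schwarz inequalities give $\sum_j\|\psi_j\|_6^2\le CN^{-1}\|H\|^2$. By (8), $\|S_\Lambda H\|_6\le CN^{\eta-1/2}\|H\|$, which proves (12).

*Case (II).* The spectrum satisfies $|\xi_0|,|\xi_1|\le C\Lambda$ and $|\xi_2|\le C/\kappa$. On $B_{r'}(t)$ we have $|q_0|,|q_1|\le3/R$ and $|q_2|\le\kappa$. By (9), the left side of (12) is at most $CN^{1/3}\|S_\Lambda H\|_6$. Again this settles $N=1$.

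For $N>1$, (11) gives $|\xi_1/\xi_0-t|\le2/\Lambda$. If we split the time integral into $\Lambda$ equal parts, their spectra therefore have bounded overlap. By Plancherel's theorem and the Cauchy–Schwarz inequality, the linear operator $S_\Lambda$ has norm at most $C\Lambda^{-1/2}$ from $L^2(dt\,d\theta)$ to $L^2(d\theta)$. Its norm between the $L^\infty$ spaces is at most $C$. By interpolation, its norm between the $L^6$ spaces is at most $C\Lambda^{-1/6}\le CN^{-1/3}$. This proves (12). $\Box$

**Proof of Lemma 3.1:** Let $\beta=\min(\gamma,\eta)/10$, and choose a dyadic $R\in[\varepsilon^{-\beta},2\varepsilon^{-\beta})$. We move from the given $r$ to $(\lambda,\lambda,\lambda)$ in two stages.

If $r=(\lambda^3/\sigma,\sigma,1)$, make steps of type (II) as long as $\sigma\ge\lambda R^2$. This inequality ensures both $R^4a\le\sigma^2$ and $T\le1$. Then replace the current triple by $(\lambda^2,\lambda,1)$, which costs a factor $CR^2$ in (10).

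The triple now has the form $(\lambda L,\lambda,\lambda/L)$. Make steps of type (I) as long as $RL\le1$. Then replace the triple by $(\lambda,\lambda,\lambda)$, which costs a factor $CR$ in (10).

Let $m$ be the total number of steps. Then $R^m\le\lambda^{-2}\le\varepsilon^{-2}$, so $m\le2/\beta$. Denote by $r_j$ and $T_j$ the starting triple and the averaging length of step $j$, and by $a_j$ the first component of $r_j$. In both types of step, $T_j/a_j\le R/\lambda$. Define
$$g_0=1_\Omega,\qquad g_{j+1}=A_{T_j}M_{r_j}g_j,\qquad\Phi(\theta)=\int_0^1M_{(\lambda,\lambda,\lambda)}g_m(t,\theta)\,dt.$$
Applying Lemma B.1 with exponent $\eta/20$ at each step gives
$$\|\Phi\|_6^6\le CR^3\varepsilon^{-12\eta/20}\|M_rg_0\|^6\le C\varepsilon^{-\eta}\int_0^1|\Omega_t+B_r(t)|\,dt.\tag{13}$$

Now let $e$ be as in the lemma. Suppose that its oscillation on an averaging interval $I$ of step $j$ is less than $a_j$. For $t,t'\in I$, the constant $e(t)-e(t')$ belongs to $B_{r_j}(t)$, and so
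$$g_j(t,\theta+e(t))\le M_{r_j}g_j(t,\theta+e(t')).$$
Averaging over $t$ and integrating over $t'$ gives
$$\int_Ig_j(t,\theta+e(t))\,dt\le\int_Ig_{j+1}(t',\theta+e(t'))\,dt'.$$
The remaining averaging intervals have total length at most $C_0\varepsilon T_j/a_j\le2C_0\varepsilon^{\gamma-\beta}$, and $0\le g_j\le1$ on them. Finally, $\sup|e|<\lambda$ when $\varepsilon$ is small. Summing over the steps, we obtain
$$|\{t:\theta+e(t)\in\Omega_t\}|\le\Phi(\theta)+2mC_0\varepsilon^{\gamma-\beta}\le\Phi(\theta)+\frac1{16}$$
for small $\varepsilon$. By (13), the set $E=\{\Phi\ge1/16\}$ has the required properties. $\Box$
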